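# THE OPTIMAL ALLOCATION OF EFFORT: A COMPLETE SOLUTION OF THE SYMMETRIC LINEAR CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget $\alpha<m$ is divided among $n$ independent tasks so as to maximize the probability of at least $m$ successes, where $2\le m<n$. In the symmetric linear case it is known that the budget should be split equally among some number $k$ of the tasks. We determine the optimal $k$ for all $m$, $n$ and $\alpha$. As the budget grows, $k$ descends from $n$ by single steps to $\min(n,K(m))$, and then passes directly to $m$. Here $K(m)=m+1$ exactly when $m\le 11$, and $K(m)\sim m/(3-3\ln 2)$. This answers in the negative the question of Grofman and Owen whether every intermediate $k$ is always optimal for some budget. An optimal $k$ other than $m$ and $n$ is given by an explicit formula to within $\frac12+O(1/k)$.

§1. **Introduction.** A student has $\alpha$ units of time to prepare for an examination with one question in each of $n$ fields, and needs $m$ correct answers to pass. Time $x$ spent on a field yields a correct answer there with probability $\min(x,1)$, independently of the other fields. How many of the fields should be studied?<sup>(1)</sup>

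---

<sup>(1)</sup> The problem has other readings. Derman, Lieberman and Ross (1974) study it for reliability systems, Owen, Grofman and Feld (1989) for juries, and Zápal (2013) for the distribution of favours in a committee. For the sequential version, which is a different problem, see Storopoli (2026). Kleiner (2026) solves a related extremal problem for the difference of two point probabilities.

---

In symbols, let $S$ be the number of successes in independent trials with probabilities $p_1,\dots,p_n$. We are to maximize

$$F(p)=P(S\ge m)\qquad\text{subject to}\qquad 0\le p_i\le 1,\quad \sum p_i\le\alpha. \tag{1}$$

The cases $m=1$, $m=n$ and $\alpha\ge m$ are elementary, so we assume throughout that $2\le m<n$ and $0<\alpha<m$. We write

$$r=m-1,\qquad \theta=\alpha-r,\qquad T_k(\alpha)=P\big(\mathrm{Bin}(k,\alpha/k)\ge m\big)\quad(k\ge m).$$

All constants implied by the symbol $O$ are absolute.

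Grofman and Owen (1987) show that the maximum in (1) is the largest of $T_m,\dots,T_n$. They find that $k=n$ is optimal for small $\alpha$, and $k=m$ for $\alpha$ near $m$. The reduction to the $T_k$ is also contained in Hoeffding (1956), who proves that $k=n$ is optimal for all $\alpha\le m-1$. For $m-1<\alpha<m$ he leaves a maximum over $k$, with the restriction $k<1+r/\theta$. In the examples computed by Grofman and Owen, the values $n,n-1,\dots,m$ become optimal one after another, and they leave open whether this is always so. We know of no later work that settles the question.

Theorem 1 below gives all optimal allocations for every budget. Theorem 2 shows that, for $n\ge m+2$, the pattern just described holds if and only if $m\le11$. Theorem 3 measures the gap which opens for larger $m$, and locates the optimal $k$. The main step is Lemma 3, a concavity argument in the variable $1/(k+1)$.

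We begin with the known reduction, in a form which covers every maximizer. The method is that of Chebyshev, Hoeffding, and Grofman and Owen. If $W$ counts the successes in the trials other than $i$ and $l$, then

$$F=P(W\ge m)+(p_i+p_l)P(W=m-1)+p_ip_lH_{il}, \tag{2}$$

where $H_{il}=P(W=m-2)-P(W=m-1)$. The derivative $F_i=\partial F/\partial p_i$ is the probability of exactly $m-1$ successes in the trials other than $i$, and

$$F_i-F_l=(p_l-p_i)H_{il}. \tag{3}$$

**LEMMA 1.** *Every maximizer in* (1) *has, for some $k$ with $m\le k\le n$, exactly $k$ components equal to $\alpha/k$ and the rest equal to $0$.*

***Proof.*** Let a maximizer have $m_1$ components equal to $1$ and $m_2$ fractional components, that is, components in $(0,1)$. Since $\alpha<m$ and $F>0$, we have $m_1<m\le m_1+m_2$. Hence $F_i>0$ whenever $p_i$ is fractional. By optimality, these derivatives are equal and the whole budget is spent.

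Suppose $p_i\ne p_l$ are both fractional. Then $H_{il}=0$ by (3). If $m_2=2$, then $W$ is constant, so both probabilities in $H_{il}$ vanish. This gives $F_i=0$, which is false.

So there is a third fractional component $p_h$. By (2), replacing $(p_i,p_l)$ with $(p_i+t,p_l-t)$ gives a maximizer for all small $t$. By (3), $H_{ih}=0$ at all of these points with at most one exception. As $H_{ih}$ is affine in $p_l$ and does not involve $p_i$, it vanishes for every value of $p_l$. The number of successes outside $\{i,l,h\}$ therefore takes the values $m-3$, $m-2$, $m-1$ with equal probabilities. By Newton's inequalities its distribution is strictly log-concave on its support, so all three probabilities are zero. Again $F_i=0$, a contradiction.

Thus the fractional components have a common value $p$. If $p_i=1$ and $p_l=p$, then

$$\frac{F_i}{F_l}=\frac{m_2p}{m-m_1}=\frac{\alpha-m_1}{m-m_1}<1,$$

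and moving a little time from $i$ to $l$ increases $F$. Hence $m_1=0$. Q.E.D.

We call $k$ *optimal* if it maximizes $T_k(\alpha)$ over $m\le k\le n$. To compare neighbouring values, put

$$j=k-r,\qquad L=\frac{\alpha}{k+1},\qquad \eta=L-\theta,\qquad w(y)=\Big(1-\frac yr\Big)^{r-1}\Big(1+\frac yj\Big)^{j-1}.$$

Give $k$ fields the probability $p=(\alpha-t)/k$, and one further field the probability $t$. As $t$ runs from $0$ to $L$, the probability of passing goes from $T_k$ to $T_{k+1}$. By (3), its derivative is

$$(p-t)\,\frac1k\binom kr p^{r-1}(1-p)^{j-1}(r-kp).$$

Substitute $y=t-\theta=r-kp$, so that $p-t=(k+1)(\eta-y)/k$. We obtain

$$T_{k+1}(\alpha)-T_k(\alpha)=C_{k,m}\int_{-\theta}^{\eta}(\eta-y)\,y\,w(y)\,dy,\qquad C_{k,m}>0. \tag{4}$$

Here $-1<y<r$, so $w>0$. Thus (4) is positive if $\alpha\le r$. It is negative if $\eta\le0$, that is, if $\alpha\ge r+r/k$. The next lemma is a sign-change argument of a classical kind; compare Anderson and Samuels (1967).

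**LEMMA 2.** *For $m\le k<l$, the difference $T_l-T_k$ has exactly one zero in $(0,m)$. This zero lies in $(r,\,r+r/k)$, and the difference is positive before it and negative after it.*

***Proof.*** The derivative $T_k'(\alpha)$ is a positive multiple of $\alpha^r(k-\alpha)^{k-m}$, so

$$\frac{d}{d\alpha}\ln\frac{T'_{k+1}}{T'_k}=\frac{\alpha-m}{(k-\alpha)(k+1-\alpha)}<0 .$$

Hence $T_l'/T_k'$ is strictly decreasing, and $(T_l-T_k)'$ changes sign at most once, from plus to minus. The difference vanishes at $0$. By (4), it is positive at $r$ and negative at $r+r/k$. Q.E.D.

Let $a_k$ denote the zero of $T_{k+1}-T_k$, for $k\ge m$. Let $b_k$ denote the zero of $T_k-T_m$, for $k>m$, so that $b_{m+1}=a_m$. These numbers depend on $m$ but not on $n$. The sequence $a_k$ need not be decreasing, as we shall see, but it is always unimodal.

**LEMMA 3.** *If $m\le h<k<l$, then $a_k>\min(a_h,a_l)$.*

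***Proof.*** Fix $\alpha=\min(a_h,a_l)$, so that $0<\theta<1$. In the integral (4) we replace $1/(k+1)$ by a real variable $z$, setting

$$j=\frac1z-m,\qquad \eta=\alpha z-\theta,\qquad z\in Z=\Big(\frac\theta\alpha,\ \frac1{m+1}\Big].$$

On $Z$ we have $j\ge1$ and $0<\eta<r/(r+2)$. Since $\alpha<r+r/l$, the interval $Z$ contains $1/(l+1)$, and hence also $1/(k+1)$ and $1/(h+1)$. The integral equals $\eta\,(A-B)$, where

$$A(z)=\int_0^\eta\frac{y(\eta-y)}{\eta}\,w\,dy,\qquad B(z)=\int_{-\theta}^0|y|\Big(1+\frac{|y|}\eta\Big)w\,dy .$$

We shall prove that $\ln A-\ln B$ is strictly concave on $Z$. By the choice of $\alpha$, this function is non-negative at $1/(h+1)$ and $1/(l+1)$. It will then be positive at $1/(k+1)$, which means that $\alpha<a_k$.

Let $g(y,z)=\ln w$ and $d(y)=1-(m-y)z=z(j+y)>0$. Then $g_{yy}\le0$, and

$$g_y=\frac{1-y}{r-y}-\frac{1+y}{j+y}=\frac{1-y}{r-y}-\frac{(1+y)z}{d(y)}. \tag{5}$$

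Differentiating in $z$, and using $g(0,z)=0$, we find

$$g_{yz}=-\frac{1+y}{d(y)^2},\qquad g_{zz}=-\int_0^y\frac{2(1+t)(m-t)}{d(t)^3}\,dt. \tag{6}$$

For $-\theta<y<0$ this gives $g_{zz}>0$. Also $\ln(1+|y|/\eta)$ is convex in $\eta$, hence in $z$. So the integrand of $B$ is strictly log-convex in $z$. By Hölder's inequality, so is $B$.

Now let $0<y<\eta$. We have $d(y)\ge(1+y)/(m+1)$ and $(m-y)/(m+1)>r/(r+2)>y$. Therefore

$$2(m-y)\,d(y)\ge 2y(1+y)\ge y(1+y)^2.$$

Since $d$ is increasing, (6) yields

$$-g_{zz}\ \ge\ \frac{2y(m-y)}{d(y)^3}\ \ge\ \frac{y^2(1+y)^2}{d(y)^4}\ =\ y^2g_{yz}^2. \tag{7}$$

We claim that the logarithm of the integrand of $A$,

$$G(y,z)=\ln y+\ln(\eta-y)-\ln\eta+g(y,z),$$

is jointly concave on the convex set $\{z\in Z,\ 0<y<\eta\}$. Clearly $G_{yy}<0$. The second derivative in the direction $(v,1)$ is

$$-\frac{v^2}{y^2}-\frac{(\alpha-v)^2}{(\eta-y)^2}+\frac{\alpha^2}{\eta^2}+v^2g_{yy}+2v\,g_{yz}+g_{zz}. \tag{8}$$

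Suppose $v\ge0$. Then each of the last three terms is non-positive. So is the sum of the first three, because $\alpha/\eta$ is a convex combination of $v/y$ and $(\alpha-v)/(\eta-y)$.

Suppose $v<0$. Then $(\alpha-v)/(\eta-y)>\alpha/\eta$. By (7), expression (8) is at most

$$-\frac{v^2}{y^2}+2v\,g_{yz}-y^2g_{yz}^2=-\Big(\frac vy-y\,g_{yz}\Big)^2\le0 .$$

This proves the claim.

A theorem of Prékopa (1973) states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. Apply it to $e^G$, extended by zero. It shows that $\ln A$ is concave. Q.E.D.

We can now put the comparisons together. Suppose $a_k>b_k$. Then $T_{k+1}>T_k=T_m$ at $b_k$, while $T_{k+1}=T_k<T_m$ at $a_k$. Thus

$$a_k>b_k\quad\Longrightarrow\quad b_k<b_{k+1}<a_k. \tag{9}$$

Define

$$K=K(m)=\min\{k>m:\ a_k\le b_k\}.$$

If $a_k>b_k$ for all $m<k\le l$, then (9) gives $a_l>b_{m+1}=a_m$. Consequently

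$$K\le l\quad\text{whenever } l>m\text{ and }a_l\le a_m. \tag{10}$$

In particular $K$ is finite, since $a_l\to r$.

**THEOREM 1.** *Let $2\le m<n$ and $\kappa=\min(n,K(m))$. Put*

$$c_\kappa=b_\kappa,\qquad c_k=a_{k-1}\quad(\kappa<k\le n),\qquad c_{n+1}=0 .$$

*Then $c_\kappa\ge c_{\kappa+1}>\dots>c_{n+1}$, and for $0<\alpha<m$:*

(i) *$m$ is optimal if and only if $\alpha\ge c_\kappa$;*

(ii) *no $k$ with $m<k<\kappa$ is optimal;*

(iii) *a value $k$ with $\kappa\le k\le n$ is optimal if and only if $c_{k+1}\le\alpha\le c_k$.*

*The maximizers in* (1) *are exactly the equal divisions of the budget among an optimal number of fields.*

***Proof.*** We have

$$a_K\le b_K\le a_{K-1}. \tag{11}$$

The second inequality is an equality if $K=m+1$, and follows from (9) otherwise. By Lemma 3, $a_k\le a_{k-1}$ forces $a_{k+1}<a_k$. Hence $a_K>a_{K+1}>\cdots$, which gives the ordering of the $c_k$.

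If $m<k<\kappa$ and $k$ is optimal, then $T_k\ge T_{k+1}$ and $T_k\ge T_m$. So $a_k\le\alpha\le b_k$, contrary to $k<K$. This proves (ii).

Since $a_k$ decreases from $K$ on, $T_k$ is largest among $T_\kappa,\dots,T_n$ exactly when $c_{k+1}\le\alpha\le c_k$, the upper restriction being omitted for $k=\kappa$. It remains to compare with $T_m$. If $\alpha<c_\kappa$, then $T_m<T_\kappa$. If $\alpha\ge c_\kappa$, the largest of $T_\kappa,\dots,T_n$ is $T_\kappa$, and $T_m\ge T_\kappa$ with equality only at $c_\kappa$. This proves (i) and (iii). The last assertion follows from Lemma 1. Q.E.D.

So there is at most one gap in the optimal values, and it lies immediately above $m$. We next decide when it is present.

**THEOREM 2.** *We have $K(m)=m+1$ if and only if $m\le 11$. For $2\le m\le 11$, each $k$ with $m\le k\le n$ is the only optimal value on a non-empty open interval of budgets. For $m\ge12$ and $n\ge m+2$, the value $m+1$ is optimal for no budget in $(0,m)$.*

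***Proof.*** By Theorem 1, it suffices to show that $a_{m+1}-a_m$ is negative for $m\le11$ and positive for $m\ge12$. Its sign is that of $T_{m+2}-T_m$ at $\alpha=a_m$. Counting the failures before the $m$-th success gives

$$T_k=\Big(\frac\alpha k\Big)^m\sum_{s=0}^{k-m}\binom{m+s-1}{s}\Big(1-\frac\alpha k\Big)^s .$$

With $e_m=(1+1/m)^m$, it follows that

$$a_m=\frac{m+1}{m}\,(m+1-e_m), \tag{12}$$

and that the sign in question is that of

$$D_m=1+t_m+\frac{m+1}{2m}\,t_m^2-\Big(1+\frac2m\Big)^m,\qquad t_m=\frac{(m+1)e_m-1}{m+2}.$$

The first values of these rational numbers are as follows, with $10^4D_m$ rounded to the nearest integer.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^4D_m$ | −127 | −151 | −141 | −122 | −100 | −79 | −59 | −41 | −25 | −10 | 4 |

For $m\ge12$, put $x=1/m$ and $E(s)=(1+s)^{1+1/s}$. With $U=E(x)-x$,

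$$(1+2x)^2D_m=(1+2x)^2+(1+2x)U+\tfrac12(1+x)U^2-E(2x)^2. \tag{13}$$

Now $\ln E(s)-1=\int_0^1\ln(1+su)\,du$. The two-point Gauss rule on $[0,1]$, whose remainder is $f^{(4)}(\xi)/4320$, gives for $s>0$

$$-\frac{s^4}{720}\ \le\ \ln E(s)-1-\frac12\ln\Big(1+s+\frac{s^2}6\Big)\ \le\ 0 .$$

Hence $E(2x)^2\le e^2(1+2x+\frac23x^2)$. Also

$$\frac{E(x)^2}{e^2}\ \ge\ \Big(1+x+\frac{x^2}6\Big)\Big(1-\frac{x^4}{360}\Big)\ \ge\ \Big(1+\frac x2-\frac{x^2}{24}\Big)^2,$$

since the last square equals $1+x+x^2/6-x^3/24+x^4/576$. Thus $U\ge e+(e/2-1)x-ex^2/24>0$. Substituting these bounds in (13) and rounding each coefficient downward, we get

$$(1+2x)^2D_m\ \ge\ 0.0237-0.312x+0.411x^2-0.511x^3-0.035x^4 .$$

On $[0,\frac1{12}]$ the right side is at least $0.0237-0.312x+0.36x^2$. This quadratic decreases there, and equals $0.0002$ at $x=\frac1{12}$. So $D_m>0$. Q.E.D.

For example, $m=3$ gives $a_3\approx2.1728$ and $a_4\approx2.1427$, and $m=7$ gives $a_7\approx6.2326$. The last two figures correct the values $2.117$ and $6.30$ reported by Grofman and Owen.

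To treat large $m$ we need good estimates of the thresholds. These are simplest in terms of $R_k=r/(a_k-r)$.

**LEMMA 4.** *For all $k\ge m\ge2$, with $j=k-r$,*

$$3k<R_k<3k+2+\frac mj, \tag{14}$$

$$R_k=3k+\frac32+\frac{8r}{15j}+O\Big(\frac k{j^2}\Big). \tag{15}$$

***Proof.*** Take $\alpha=a_k$, $N=k+1$ and $\mu=\theta/L$, so that $R_k+1=N/\mu$. In (4) substitute $y=L(u-\mu)$, and let $\psi(u)=\ln w(y)$. The vanishing of the integral says that $\mu$ is the mean of the density proportional to $(1-u)e^{\psi(u)}$ on $[0,1]$. We have $|y|\le L$, $r/N<L<r/k<1$, and $r-y=L(N-u)$. By (5),

$$\psi'(u)=\frac{L(1-y)}{r-y}-\frac{L(1+y)}{j+y}, \tag{16}$$

and both fractions are positive. We use the fact that if the ratio of two densities is strictly increasing, the first has the larger mean.

The quotient $(1+y)/(j+y)$ is at most $1/j$ for $y\le0$, and at most $(1+u)/j$ for $y>0$. So $\psi'(u)>-L/(j(1-u))$. Comparison with the density proportional to $(1-u)^{1+L/j}$ gives $\mu>1/(3+L/j)$. Since $NL=\alpha<m$, the upper bound in (14) follows.

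If $N\ge4$, then $\psi'(u)<2/(N-u)\le4/(N-2+4u)$. Comparison with the density proportional to $(1-u)(N-2+4u)$ gives $\mu<N/(3N-2)$, which is the lower bound. If $N=3$, then $k=m=2$, and $R_2=8$ by (12).

For $j=1$, (15) follows from (14). For $j\ge2$, replacing the denominators in (16) by $r$ and $j$ causes errors $O(k^{-2})$ and $O(j^{-2})$ respectively. Hence

$$\psi'(u)=s-t(u-\mu)+O(j^{-2}),\qquad s=L\Big(\frac1r-\frac1j\Big),\quad t=L^2\Big(\frac1r+\frac1j\Big).$$

Both $s$ and $t$ are $O(1/j)$, so $\mu=\frac13+O(1/j)$. Up to an additive constant, therefore,

$$\psi(u)=s\,(u-\tfrac13)-\tfrac t2\,(u-\tfrac13)^2+O(j^{-2}).$$

The density $2(1-u)$ has mean $\frac13$, variance $\frac1{18}$ and third central moment $\frac1{135}$. It follows that

$$\mu=\frac13+\frac s{18}-\frac t{270}+O(j^{-2}),\qquad \frac N\mu=3N-\frac{Ns}2+\frac{Nt}{30}+O\Big(\frac k{j^2}\Big).$$

Finally, $L=(r/k)(1+O(1/k))$ gives $Ns=1-r/j+O(1/j)$ and $Nt=r/j+O(1/j)$. This proves (15). Q.E.D.

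We also use the refined normal approximation to the binomial law (Uspensky, 1937, Ch. VII). Let $\Phi$ be the standard normal distribution function. If $\sigma^2=kp(1-p)\ge25$ and $x=(r+\frac12-kp)/\sigma$, then

$$P\big(\mathrm{Bin}(k,p)\le r\big)=\Phi(x)+\frac{1-2p}{6\sigma}(1-x^2)\Phi'(x)+O(\sigma^{-2}). \tag{17}$$

Put

$$\tau=1-\ln2=0.3068\ldots,\qquad \gamma=\frac43\sqrt{\frac{1-3\tau}{2\pi}}=0.1499\ldots$$

**THEOREM 3.** (i) *For every $m\ge2$, $K(m)\le\lceil(4m+2)/3\rceil$.*

(ii) *As $m\to\infty$,*

$$K(m)=\frac m{3\tau}+\frac{\gamma}{3\tau^2}\sqrt m+O(1),\qquad b_{K(m)}=m-\ln2-\frac\gamma{\sqrt m}+O\Big(\frac1m\Big).$$

(iii) *Suppose $k$ is optimal for a budget $\alpha<m$, and $m<k<n$. Then $\theta=\alpha-m+1$ lies in $(0,\frac13)$, we have $k<1+(m-1)/(3\theta)$, and*

$$\left|\,k-\frac{m-1}{3\theta}+\frac{8\theta}{15(1-3\theta)}\right|\ \le\ \frac12+O\Big(\frac1k\Big).$$

***Proof.*** (i) For $l=\lceil(4m+2)/3\rceil$, (14) gives $R_m<4m+2\le3l<R_l$. So $a_l<a_m$, and (10) applies.

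(ii) Let $\Delta_k=T_k(a_k)-T_m(a_k)$. For $m<k<K$ we have $a_k>b_k$, so $\Delta_k<0$. For $k\ge K$, Theorem 1 with $n>k$ shows that $k$ is optimal at $a_k$, so $\Delta_k\ge0$. It is therefore enough to locate one change of sign.

Let $\rho=m/k$ range over $[\frac12,\frac{20}{21}]$, an interval which has $3\tau$ in its interior. At $\alpha=a_k$, (14) gives $\theta=\rho/3+O(1/m)$. In (17) we then have

$$p=\rho+O(1/m),\qquad \sigma^2=m(1-\rho)+O(1),\qquad x=(\tfrac12-\theta)/\sigma.$$

Hence

$$T_k(a_k)=\frac12-\frac{\frac12-\theta+\frac16(1-2p)}{\sigma\sqrt{2\pi}}+O\Big(\frac1m\Big)=\frac12-\frac23\sqrt{\frac{1-\rho}{2\pi m}}+O\Big(\frac1m\Big).$$

On the other hand,

$$T_m(a_k)=\Big(1-\frac{1-\theta}m\Big)^m=\frac12e^{\rho/3-\tau}+O\Big(\frac1m\Big).$$

Thus $\Delta_k=f(\rho)+O(1/m)$ uniformly, where

$$f(\rho)=\frac12\big(1-e^{\rho/3-\tau}\big)-\frac23\sqrt{\frac{1-\rho}{2\pi m}} .$$

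For large $m$ we have $f'\le-\frac1{10}$ on the interval, and $f(3\tau-3\gamma/\sqrt m)=O(1/m)$. So $f$ has a single zero $\rho^*=3\tau-3\gamma/\sqrt m+O(1/m)$. In the range considered, $\Delta_k$ has the sign of $k-m/\rho^*$ once $|k-m/\rho^*|$ exceeds an absolute constant. Therefore $K=m/\rho^*+O(1)$, which is the first formula. By (11) and (14), $b_K=r+\rho^*/3+O(1/m)$, which is the second.

(iii) Optimality gives $a_k\le\alpha\le a_{k-1}$. Hence $\theta>0$, and $X=r/(3\theta)$ satisfies

$$R_{k-1}\le 3X\le R_k. \tag{18}$$

By (14), $X>k-1>r$. This gives $\theta<\frac13$ and the upper bound on $k$.

By Theorem 1, $k\ge K$. The ratio $(K-m)/K$ is positive for every $m$, and by (ii) it tends to $1-3\tau>0$. So $j-1=k-m\ge\varepsilon k$ for an absolute constant $\varepsilon>0$. Applying (15) to both ends of (18), we get

$$\Big|\,k+\frac{8r}{45j}-X\Big|\le\frac12+O\Big(\frac1k\Big).$$

In particular $X-r=j+O(1)$. Both $X-r$ and $j$ exceed $\varepsilon k$, so

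$$\frac rj=\frac r{X-r}+O\Big(\frac1k\Big)=\frac{3\theta}{1-3\theta}+O\Big(\frac1k\Big).$$

Substituting this in the preceding inequality completes the proof. Q.E.D.

We return to the original examination, in which a simple majority is required.

**COROLLARY.** *Let $n=2m-1\ge3$ and $0<\alpha<m$. It is optimal to study all fields if and only if $\alpha\le a_{n-1}$, where*

$$m-1+\frac{m-1}{6m-2}<a_{n-1}<m-\frac56 .$$

*It is optimal to study a bare majority if and only if $\alpha\ge b_{K(m)}$. Every intermediate $k$ is optimal for some budget if and only if $n\le21$. As $m\to\infty$, the proportion of the values $m,\dots,n$ which are never optimal tends to $1/(3\tau)-1\approx0.0863$.*

***Proof.*** For $m\ge3$ we have $K\le n-1$, by Theorem 2 if $m=3$ and by Theorem 3(i) otherwise. So $\kappa=K$ and $c_n=a_{n-1}$. Both equalities also hold for $m=2$, where $K=3$ and $b_3=a_2$. The bounds on $a_{n-1}$ follow from (14) with $k=2r$ and $j=r$. The rest follows from Theorems 1, 2 and 3(ii). Q.E.D.

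A last remark concerns the point at which the student should concentrate on $m$ fields. Comparing $m$ only with $m+1$, as in the Poisson calculation of Grofman and Owen, suggests the budget $m-(e-2)\approx m-0.718$; this is the limiting form of (12). For large $m$ and $n\ge K(m)$, however, the true rival of $m$ is a value near $1.086\,m$, whose probability of passing is close to $\frac12$. Concentration gives a probability close to $e^{\alpha-m}$, and so wins only from about $m-\ln2\approx m-0.693$ onward. At that budget, an arbitrarily small gain in time leads the student to abandon about eight per cent of the fields under study at once.
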